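# Gap-Optimal Prediction with Corrupted Expert Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction with expert advice when the losses are i.i.d. and an adversary corrupts the feedback by an unknown total amount $C$. For $N$ experts with a unique best one and minimal gap $\Delta$, Amir, Attias, Koren, Livni and Mansour proved a pseudo regret bound of $O(\log(N)/\Delta+C)$. We determine the optimal dependence on all the gaps $0=\Delta_1<\Delta_2\le\dots\le\Delta_N\le 1/2$. For every such vector, the minimax pseudo regret over long horizons is
$$\Theta\Big(\sum_{i=2}^N\frac1{i\Delta_i}+C\Big).$$
Our main result also removes the uniqueness assumption. A single parameter-free algorithm has pseudo regret $O\big(T\Delta_m+\sum_{i>m}1/(i\Delta_i)+C\big)$ for all $m$ simultaneously, and regret $O(\sqrt{T\log N})$ on arbitrary losses. Multiplicative Weights with the usual decreasing step sizes attains the optimal rate when the best expert is unique, but it can lose a factor of $\log N$ when there are ties.

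## 1 Introduction

In prediction with expert advice, a learner repeatedly distributes weight over $N$ experts and tries to perform almost as well as the best of them. Against arbitrary losses, the optimal regret over $T$ rounds is $\Theta(\sqrt{T\log N})$, and Multiplicative Weights (MW) attains it (Littlestone and Warmuth, 1994; Freund and Schapire, 1997). When the losses are i.i.d. and one expert beats all others by $\Delta$ in expectation, the same algorithm with decreasing step sizes has regret $O(\log(N)/\Delta)$ (Mourtada and Gaïffas, 2019).

Amir et al. (2020) showed that this guarantee is robust. If the feedback is corrupted by a total amount $C$, the pseudo regret is $O(\log(N)/\Delta+C)$. Ito (2021) strengthened this to $O(\log(N)/\Delta+\sqrt{C\log(N)/\Delta})$ for regret measured on the corrupted losses. Recent work treats heavy tails (Shibukawa and Ito, 2026) and per-expert corruption of adversarial losses (Sima et al., 2026).

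The bounds of Amir et al. and Ito are tight when all suboptimal experts have the same gap. However, they treat every expert as if it were as competitive as the runner-up, and they require a unique best expert. The closest refinement we know of is that of Negrea et al. (2021) for the algorithm FTRL-CARL. It concerns uncorrupted data, and its leading gap-dependent term has order $\sum_{i\ge2}\sqrt{\log N/\log i}\,/(i\Delta_i)$, where $\Delta_i$ is the $i$th smallest gap.

Quantile bounds (Chaudhuri et al., 2009) benefit from having many good experts, but they grow like $\sqrt T$. Their fast-rate versions (Koolen et al., 2016) assume a Bernstein condition, which forces all optimal experts to have identical losses.

In this work we show that the relevant quantities are
$$\Gamma_m=\sum_{i>m}\frac1{i\Delta_i},\qquad \Gamma=\Gamma_1 .$$
Our main result (Theorem 5) is an algorithm with expected pseudo regret
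$$O\Big(\min_{1\le m\le N}\{T\Delta_m+\Gamma_m\}+C\Big).$$
It knows neither the gaps, nor $C$, nor $T$, and it keeps the optimal worst-case rate. For a unique best expert $\Gamma\le\log(N)/\Delta$, so the choice $m=1$ recovers the rate of Amir et al. The following examples show what is gained.

| Gaps | Amir et al. (2020) | Theorem 5 |
|---|---|---|
| $\Delta_i=(i-1)\Delta$ | $\log(N)/\Delta+C$ | $1/\Delta+C$ |
| $m\ge2$ optimal experts, other gaps at least $\Delta$ | not covered | $\log(N/m)/\Delta+C$ |
| $\Delta_i=((i-1)/N)^{1/d}$, $d\ge1$ | $N^{1/d}\log N+C$ | $\sqrt{dT}+C$, for all $N$ |

We prove a matching lower bound of $\Omega(\Gamma+C)$ for each individual gap vector with a unique best expert and gaps at most $1/2$ (Theorem 6). We also improve Ito's bound to $O(\Gamma+\sqrt{C\Gamma})$ (Theorem 3).

Our main algorithm plays uniformly on the largest group of leading experts whose recent losses are statistically compatible with a tie. We show that the weight of a poor expert then carries a factor of about $1/m$, however the losses of different experts are correlated. This rule alone has no adversarial guarantee, so the algorithm falls back on MW whenever its observed regret is large. A self-bounding argument pays for these fallback rounds.

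The analysis also gives a sharper picture of MW itself. It achieves $O(\Gamma+C)$ when the best expert is unique. With $m$ optimal experts it pays an additional $O(\log(m)/\Delta)$, and we give an instance where this term cannot be removed.

## 2 Preliminaries

### 2.1 Problem setup

There are $N\ge2$ experts. In round $t$ the learner chooses a probability vector $p_t$ and then observes $\tilde\ell_t\in[0,1]^N$. Write $\tilde L_t=\sum_{s\le t}\tilde\ell_s$ and
$$\widetilde R_{T,i}=\sum_{t=1}^Tp_t\cdot\tilde\ell_t-\tilde L_{T,i},\qquad \widetilde R_T=\max_i\widetilde R_{T,i}.$$
In the *adversarial* setting the observed vectors are arbitrary, and the regret is $\widetilde R_T$.

In the *adversarially-corrupted stochastic* setting of Amir et al., we have $\tilde\ell_t=\ell_t+c_t$. Each $\ell_t\in[0,1]^N$ is drawn independently of the past from a fixed distribution with mean $\mu$. Its coordinates may be arbitrarily dependent. The corruption $c_t$ may depend on the past and on $\ell_t$, subject to $\sum_{t\le T}\|c_t\|_\infty\le C$.

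For the analysis only, we label the experts so that $\mu_1\le\dots\le\mu_N$. We set $\Delta_i=\mu_i-\mu_1$ and let $\Delta$ be the smallest positive gap. The *pseudo regret* is
$$\overline R_T=\sum_{t=1}^Tg(p_t),\qquad g(p)=\sum_ip_i\Delta_i .$$
We use the conventions $1/0=\infty$ and $\Gamma_N=0$. Since $i\le N$ and $\Delta_i\le 1$,
$$\frac1N\sum_{i>m}\frac1{\Delta_i}\le\Gamma_m,\qquad g(\text{uniform})\le\Delta_m+\Gamma_m,\qquad \log N\le2\Gamma. \tag{1}$$
Let $\xi_t=\frac1t\sum_{s\le t}(\ell_s-\mu)$. Hoeffding's inequality gives $\Pr(\pm\xi_{t,i}\ge x)\le e^{-2tx^2}$ for $x\ge0$. Logarithms are natural, and all implicit constants are universal.

### 2.2 Multiplicative Weights and Gaussian Weights

The adaptive MW algorithm analyzed by Amir et al. plays
$$w_{t,i}=\frac{e^{-\eta_t\tilde L_{t-1,i}}}{\sum_je^{-\eta_t\tilde L_{t-1,j}}},\qquad \eta_t=\sqrt{\log(N)/t}. \tag{2}$$
For the warm-up we use the *Gaussian Weights* rule
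$$p_{t,i}=\exp\big(-(\tilde L_{t-1,i}-\theta_t)^2/v_t\big),\qquad v_t=t+\log N, \tag{3}$$
where $\theta_t$ is the unique number below $\min_i\tilde L_{t-1,i}$ for which the weights sum to one. Up to tuning, this is FTRL-CARL of Negrea et al. (2021).

### 2.3 Two elementary inequalities

Define
$$\psi(x)=\min\big\{x,\sqrt{\log(1+x)}\big\},\qquad \rho_m(x)=\frac1m\sum_{i>m}e^{-x\Delta_i^2}.$$
The function $\psi$ is increasing and concave, with $\psi(0)=0$. Hence it is subadditive, and $\psi(ax)\le a\psi(x)$ for $a\ge1$.

We will also use $\psi(x(1+x))\le2\psi(x)$. For $x\le1$ this follows from the previous inequality. For $x\ge1$ it follows from $1+x+x^2\le(1+x)^2$.

The next two lemmas are proved in Section 4.1. The second is the source of $\Gamma_m$ in all of our upper bounds.

**Lemma 1.** *If $q_i,u_i\ge0$ are random variables with $\sum_iq_i\le1$, then $\mathbb E\sum_iq_iu_i\le\psi\big(\mathbb E\sum_iq_ie^{u_i^2}\big)$.*

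**Lemma 2.** *For any numbers $0=\Delta_1\le\dots\le\Delta_N\le1$, any $m\in[N]$ and any $\kappa>0$,*
$$\sum_{t\ge1}\frac{\psi(\rho_m(\kappa t))}{\sqrt t}\le\frac{32\,\Gamma_m}{\sqrt\kappa}.$$

## 3 Main Results

We first treat a unique best expert, where a self-bounding argument suffices. We then prove the main theorem, which allows arbitrary gaps, and compare it with what MW can achieve.

### 3.1 A warm-up analysis for a unique best expert

**Theorem 3.** *If the best expert is unique, then Gaussian Weights satisfies*
$$\mathbb E\widetilde R_{T,1}=O\big(\Gamma+\sqrt{C\Gamma}\big),\qquad \mathbb E\overline R_T\le2C+O\big(\Gamma+\sqrt{C\Gamma}\big).$$

The proof uses the self-bounding technique of Wei and Luo (2018) and Zimmert and Seldin (2021), as did Amir et al. and Ito. It starts from a deterministic bound, proved in Section 4.2.

**Lemma 4.** *There is a universal constant $K$ such that, on every loss sequence, Gaussian Weights satisfies*
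$$\widetilde R_{T,1}\le1+\log N+K\sum_{t=1}^T\frac1{\sqrt t}\sum_{i\ge2}p_{t,i}(1+z_{t,i}),\qquad z_{t,i}=\sqrt{\log(1/p_{t,i})}.$$

**Proof of Theorem 3.** Fix $\alpha>0$ and a round $t$. Put $u_i=(1+z_{t,i}-\alpha\Delta_i\sqrt t)_+/\sqrt2$. If $u_i>0$, then
$$2u_i^2+\alpha^2\Delta_i^2t\le(1+z_{t,i})^2\le2+2z_{t,i}^2,$$
so $p_{t,i}e^{u_i^2}\le e^{1-\alpha^2\Delta_i^2t/2}$. Lemma 1, with $q_i=p_{t,i}\mathbf 1\{i\ge2,\,u_i>0\}$, gives
$$\frac1{\sqrt t}\sum_{i\ge2}p_{t,i}(1+z_{t,i})\le\alpha\,g(p_t)+\frac{\sqrt2\,e}{\sqrt t}\,\psi\big(\rho_1(\alpha^2t/2)\big).$$
By Lemma 2, the sum over $t$ is at most $\alpha\overline R_T+64e\Gamma/\alpha$. This holds on every sample path for all $\alpha$. Optimizing $\alpha$ and using Lemma 4 and (1), we obtain
$$\widetilde R_{T,1}\le K'\Big(\Gamma+\sqrt{\Gamma\,\overline R_T}\Big)$$
for a universal constant $K'$.

Let $x=\mathbb E\widetilde R_{T,1}$. Since $p_t$ is independent of $\ell_t$, we have $\mathbb E\overline R_T\le x+2C$. Jensen's inequality now gives $x\le K'(\Gamma+\sqrt{\Gamma(x+2C)})$, and both claims follow. ∎

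### 3.2 General analysis with ties and near-ties

The argument above charges all weight outside expert 1 to the pseudo regret. It therefore fails when other experts are optimal or nearly so. For this case we use a different rule.

**Pooling.** Given $y\in\mathbb R^N$ and an integer $n\ge1$, sort the experts so that $y_{(1)}\le\dots\le y_{(N)}$, breaking ties arbitrarily. Call $k$ *admissible* if
$$y_{(k)}-y_{(j)}\le\beta(k,j):=8\sqrt{\log(k/j)/n}\qquad\text{for all }j\le k .$$
The value $k=1$ is always admissible. Let $\hat k$ be the largest admissible value. We define $\mathrm{Pool}_n(y)$ as the uniform distribution on the first $\hat k$ experts in this order.

**Guarded Pooling.** Let $p_1$ be uniform. After round $t\ge1$, do the following.

1. Let $y_t$ be the average of the last $n_t=\lceil t/2\rceil$ observed loss vectors, and set $q_{t+1}=\mathrm{Pool}_{n_t}(y_t)$.
2. If $\widetilde R_t\le125\sqrt{t\log N}$, play $p_{t+1}=q_{t+1}$. Otherwise play the MW vector $w_{t+1}$ of (2), computed from all observations so far.

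The choice of $\hat k$ is in the spirit of Lepski (1991), and ratios such as $k/j$ are familiar from localized PAC-Bayesian bounds (Catoni, 2007). Discarding old data to limit the reach of a corruption is an idea used by Gupta et al. (2019). Switching between an aggressive and a safe learner appears in de Rooij et al. (2014) and Banerjee et al. (2024).

**Theorem 5.** *In the adversarially-corrupted stochastic setting, Guarded Pooling satisfies, for all $T$ and all $m\in[N]$,*
$$\mathbb E\overline R_T\le 6\,T\Delta_m+O\Big(\sum_{i>m}\frac1{i\Delta_i}\Big)+50\,C.$$
*On every loss sequence it also satisfies $\widetilde R_T\le127\sqrt{T\log N}+1$.*

For a unique best expert and a long horizon, this is tight for each gap vector separately. The proof is in Section 4.4.

**Theorem 6.** *Let $0=\Delta_1<\Delta_2\le\dots\le\Delta_N\le1/2$, $C\ge0$ and $T\ge\max\{\log(N)/\Delta_2^2,\ C/\Delta_2\}$. For every algorithm, even one that knows these numbers, there is an instance with exactly these sorted gaps and corruption at most $C$ on which $\mathbb E\overline R_T=\Omega(\Gamma+C)$.*

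Tightness extends to instances with ties obtained by replacing every expert with $m$ identical copies. An algorithm for the copies yields one for the original experts, and the value of $\Gamma_m$ for the copies is at most twice the original $\Gamma$. We do not claim tightness for every pattern of ties, or for short horizons.

The proof of Theorem 5 rests on two lemmas. The first controls MW in individual rounds, which we need because the fallback rounds depend on the data. It is proved in Section 4.3.

**Lemma 7.** *Let $\omega_{t,i}=\exp(-\Delta_i\sqrt{t\log N}/6)$.*

*(a) There are random indices $j_1,\dots,j_T$ with $\sum_t\Delta_{j_t}\le4C$ and the following property. If $\Delta_i>4\Delta_{j_t}$ and $|\xi_{t,i}|,|\xi_{t,j_t}|\le\Delta_i/16$, then $w_{t+1,i}\le\omega_{t,i}$.*

*(b) If $\Delta_i>0$, then $\sum_{t:\,\Delta_i>6\eta_t}\Delta_i\,\omega_{t,i}\le180/(N\Delta_i)$.*

The second lemma is the key step. It bounds the cost of a single use of the pooling rule.

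**Lemma 8.** *Let $y=\mu+\xi+\bar c$, where $\Pr(\pm\xi_i\ge x)\le e^{-2nx^2}$ for all $i$ and $x\ge0$. The random vector $\bar c$ may depend arbitrarily on $\xi$. Then $q=\mathrm{Pool}_n(y)$ satisfies, for every $m\in[N]$,*
$$\mathbb E\,g(q)\le2\Delta_m+4\,\mathbb E\|\bar c\|_\infty+\frac{1536}{\sqrt n}\,\psi\big(\rho_m(n/1024)\big).$$

We derive the theorem first and then prove Lemma 8.

**Proof of Theorem 5.** For the first claim we may assume that $m<N$ and $\Delta_{m+1}>0$, since it is trivial otherwise. Let $A_t$ be the event $\widetilde R_t>125\sqrt{t\log N}$. By (1),
$$\overline R_T\le\Delta_m+\Gamma_m+\sum_{t<T}g(q_{t+1})+\sum_{t<T}\mathbf 1_{A_t}\,g(w_{t+1}). \tag{4}$$

*Pooling rounds.* Round $s$ enters the average $y_t$ exactly when $s\le t\le2s-1$, and then $n_t\ge s/2$. The averaged corruptions $\bar c_t$ therefore satisfy $\sum_{t<T}\|\bar c_t\|_\infty\le2C$. Each value of $n_t$ occurs at most twice. So Hoeffding's inequality and Lemmas 8 and 2 give
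$$\mathbb E\sum_{t<T}g(q_{t+1})\le2(T-1)\Delta_m+8C+O(\Gamma_m). \tag{5}$$

*Fallback rounds.* Splitting the experts according to their gaps yields
$$\mathbf 1_{A_t}\,g(w_{t+1})\le\Delta_m+4\Delta_{j_t}+X_t+Y_t,$$
where
$$X_t=\sum_{i>m:\ \Delta_i>\max\{4\Delta_{j_t},\,30\eta_t\}}w_{t+1,i}\Delta_i,\qquad Y_t=30\eta_t\,\mathbf 1_{A_t}\,\mathbf 1\{\Delta_{m+1}\le30\eta_t\}.$$
By Lemma 7(a), the terms $4\Delta_{j_t}$ sum to at most $16C$.

If $\Delta_i>30\eta_t$, then $\log N+\Delta_i\sqrt{t\log N}/6\le t\Delta_i^2/150$. Hence
$$\Pr(\|\xi_t\|_\infty>\Delta_i/16)\le2Ne^{-t\Delta_i^2/128}\le2\omega_{t,i}.$$
By Lemma 7(a), expert $i$ thus contributes at most $3\Delta_i\omega_{t,i}$ to $\mathbb EX_t$. Lemma 7(b) and (1) give $\mathbb E\sum_tX_t\le540\,\Gamma_m$.

To bound the terms $Y_t$, let $e_i$ be the $i$th basis vector and define
$$M_t=\max_i\sum_{s\le t}(p_s-e_i)\cdot(\ell_s-\mu).$$
Then $\widetilde R_t\le\overline R_T+2C+M_t$ for $t\le T$. For each $i$, the summands are martingale differences whose conditional ranges have length at most 2. The Azuma–Hoeffding inequality gives
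$$\Pr\big(M_t>5\sqrt{t\log N}\big)\le N\cdot N^{-25/2}\le N^{-2}.$$
Recall that $\sum_{t\le\tau}\eta_t\le2\sqrt{\tau\log N}$. The rounds with $M_t>5\sqrt{t\log N}$ therefore contribute to $\mathbb E\sum_tY_t$ at most
$$N^{-2}\sum_{t\le900\log(N)/\Delta_{m+1}^2}30\eta_t\le\frac{1800\log N}{N^2\Delta_{m+1}}\le1800\,\Gamma_m .$$
Among the other rounds $t<T$, let $\tau$ be the last one in which $A_t$ occurs, if there is one. Then $120\sqrt{\tau\log N}\le\overline R_T+2C$. So these rounds contribute to $\sum_tY_t$ at most
$$60\sqrt{\tau\log N}\le\tfrac12\overline R_T+C.$$

Substituting these estimates and (5) into (4), we get
$$\mathbb E\overline R_T\le3T\Delta_m+25C+O(\Gamma_m)+\tfrac12\mathbb E\overline R_T .$$
This proves the first claim.

*Adversarial losses.* Let $S_\eta(L)=-\eta^{-1}\log\big(\frac1N\sum_ie^{-\eta L_i}\big)$. This quantity is nonincreasing in $\eta$, and it lies between $\min_iL_i$ and $\min_iL_i+\log(N)/\eta$. With $\Phi_t=S_{\eta_{t+1}}(\tilde L_t)$, Hoeffding's lemma gives
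$$w_t\cdot\tilde\ell_t\le S_{\eta_t}(\tilde L_t)-S_{\eta_t}(\tilde L_{t-1})+\eta_t/8\le\Phi_t-\Phi_{t-1}+\eta_t/8 .$$
Let $s\le T$ be the last round that is not a fallback round. It exists because round 1 is not one. Then $\widetilde R_s\le125\sqrt{T\log N}+1$. Summing the last display over $s<t\le T$ yields
$$\widetilde R_T-\widetilde R_s\le\sqrt{(T+1)\log N}+\tfrac14\sqrt{T\log N}\le2\sqrt{T\log N}.\qquad∎$$

**Proof of Lemma 8.** Put $k=\lceil m/2\rceil$, $B=\Delta_m+2\|\bar c\|_\infty$ and $\rho=\rho_m(n/1024)$. Let $\xi^*$ be the $k$th smallest of the coordinates $\xi_1,\dots,\xi_m$, and let $\zeta_i=(\xi^*-\xi_i)_+$.

At least $k$ experts $l$ have $y_l\le\mu_m+\xi^*+\|\bar c\|_\infty$. Therefore
$$y_i-y_{(k)}\ge\Delta_i-B-\zeta_i\qquad\text{for all }i. \tag{6}$$
If $\xi^*\ge x$, then at least $m/2$ of the first $m$ coordinates are at least $x$. Markov's inequality gives $\Pr(\xi^*\ge x)\le2e^{-2nx^2}$. A union bound and integration of the tail now give
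$$\Pr(\zeta_i\ge x)\le3e^{-nx^2/2},\qquad \mathbb Ee^{n\zeta_i^2/4}\le4. \tag{7}$$

Experts with $\Delta_i\le2B$ contribute at most $2B$ to $g(q)$. It remains to control $q_i'=q_i\mathbf 1\{\Delta_i>2B\}$, which vanishes for $i\le m$.

*Large pools: $\hat k\ge k$.* If $q_i'>0$, then $y_i\le y_{(\hat k)}$. By (6) and the admissibility of $\hat k$, we have $\Delta_i/2\le\zeta_i+\beta(\hat k,k)$. Squaring gives $n\Delta_i^2/4\le2n\zeta_i^2+128\log(\hat k/k)$, so
$$q_i'=\frac1{\hat k}\le\frac1k\exp\Big(\frac{n\zeta_i^2}{64}-\frac{n\Delta_i^2}{512}\Big).$$
By (7),
$$\mathbb E\big[q_i'\,\mathbf 1\{\hat k\ge k\}\big]\le\frac4k\,e^{-n\Delta_i^2/512}. \tag{8}$$

*Small pools: $\hat k<k$.* Let $j\le k$ be the smallest index with $y_{(k)}-y_{(j)}\ge\beta(k,j)$. It exists because $k$ itself qualifies.

We claim that $j$ is admissible. Otherwise some $l<j$ has $y_{(j)}-y_{(l)}>\beta(j,l)$. Then $y_{(k)}-y_{(l)}>\beta(k,j)+\beta(j,l)\ge\beta(k,l)$, contradicting the minimality of $j$. Thus $j\le\hat k$, and with $h=\log(k/j)$ we have $1/\hat k\le e^h/k$.

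To bound $h$, define
$$Z=\frac1k\sum_{l=1}^Ne^{n(\zeta_l^2-\Delta_l^2)/4}.$$
By (7), $\mathbb EZ\le8(1+\rho)$. Suppose that $h\ge nB^2/16$. By (6), each of the $j$ leading experts $l$ satisfies
$$\zeta_l\ge\Delta_l-B+8\sqrt{h/n}\ge\Delta_l+4\sqrt{h/n}.$$
Hence $Z\ge(j/k)e^{4h}\ge e^{2h}$. Whether or not $h\ge nB^2/16$, it follows that
$$e^h\le\sqrt Z+e^{nB^2/16}.$$

If $q_i'>0$ and $\hat k<k$, then $y_i\le y_{(k)}$ and $B<\Delta_i/2$. So (6) forces $\zeta_i\ge\Delta_i/2$. Cauchy–Schwarz and (7) yield
$$\begin{aligned}\mathbb E\big[q_i'\,\mathbf 1\{\hat k<k\}\big]&\le\frac1k\,\mathbb E\Big[\big(\sqrt Z+e^{n\Delta_i^2/64}\big)\mathbf 1\{\zeta_i\ge\Delta_i/2\}\Big]\\&\le\frac1k\Big(\sqrt{24(1+\rho)}\,e^{-n\Delta_i^2/16}+3e^{-7n\Delta_i^2/64}\Big)\le\frac{8(1+\rho)}k\,e^{-n\Delta_i^2/16}.\end{aligned} \tag{9}$$

Adding (8) and (9) gives $\mathbb Eq_i'\le24(1+\rho)e^{-n\Delta_i^2/512}/m$. Finally, Lemma 1 with $u_i=\sqrt n\,\Delta_i/32$ gives
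$$\mathbb E\sum_iq_i'\Delta_i\le\frac{32}{\sqrt n}\,\psi\big(24\rho(1+\rho)\big)\le\frac{1536}{\sqrt n}\,\psi(\rho).\qquad∎$$

### 3.3 Gap between Multiplicative Weights and Guarded Pooling

We now ask how much of Theorem 5 holds for the unmodified algorithm of Amir et al. The following bound is proved in Section 4.3.

**Theorem 9.** *If exactly $m<N$ experts are optimal, then adaptive MW satisfies*
$$\mathbb E\overline R_T=O\Big(\Gamma_m+\frac{\log m}\Delta+C\Big).$$

For $m=1$, adaptive MW thus matches the lower bound of Theorem 6 on every gap vector to which that theorem applies. With ties, the middle term can dominate even without corruption.

Consider $N=2m\ge256$ experts and $0<\Delta\le1/64$. The first $m$ experts always have loss $1/2-\Delta$. The others have independent Bernoulli$(1/2)$ losses. Here $\Gamma_m\le1/\Delta$, so Guarded Pooling has expected pseudo regret $O(1/\Delta)$. Section 4.5 proves that MW is worse by a factor of order $\log N$.

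**Theorem 10.** *On this instance, adaptive MW has $\mathbb E\overline R_T=\Omega(\log(N)/\Delta)$ for all $T\ge\log(N)/\Delta^2$.*

## 4 Proofs

### 4.1 The elementary inequalities

**Proof of Lemma 1.** Let $x=\mathbb E\sum_iq_ie^{u_i^2}$. Let $U$ equal $u_i$ with conditional probability $q_i$, and $0$ with the remaining probability. Since $u\le e^{u^2}$, we have $\mathbb EU=\mathbb E\sum_iq_iu_i\le x$. By Jensen's inequality, $e^{(\mathbb EU)^2}\le\mathbb Ee^{U^2}\le1+x$. ∎

**Proof of Lemma 2.** We may assume that $m<N$ and $\Delta_{m+1}>0$. For $\epsilon\in\{1/2,1/4,\dots\}$, put
$$a_\epsilon=\tfrac1m\,\big|\{i>m:\Delta_i\le2\epsilon\}\big|,\qquad h_\epsilon=\log(1+a_\epsilon).$$
Every positive gap lies in one interval $(\epsilon,2\epsilon]$, so $\rho_m(x)\le\sum_\epsilon a_\epsilon e^{-x\epsilon^2}$. By subadditivity of $\psi$ and comparison with an integral, the sum in the lemma is at most
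$$\sum_\epsilon\frac1{\epsilon\sqrt\kappa}\int_0^\infty\frac{\psi(a_\epsilon e^{-u})}{\sqrt u}\,du .$$
The integral over $[0,h_\epsilon]$ is at most $2h_\epsilon$, because the numerator is at most $\sqrt{h_\epsilon}$. Using $\psi(x)\le x$, the rest of the integral is at most
$$\sqrt\pi\,a_\epsilon e^{-h_\epsilon}=\sqrt\pi\,(1-e^{-h_\epsilon})\le2h_\epsilon.$$
Since the gaps are sorted,
$$h_\epsilon=\sum_{i>m:\ \Delta_i\le2\epsilon}\log\frac i{i-1}\le\sum_{i>m:\ \Delta_i\le2\epsilon}\frac2i .$$
Exchanging the sums and using $\sum_{\epsilon\ge\Delta_i/2}1/\epsilon\le4/\Delta_i$ proves the lemma. ∎

### 4.2 Upper bound for Gaussian Weights

**Proof of Lemma 4.** Let $F(x,v)=\int_x^\infty e^{-(u_+)^2/v}\,du$, which is convex in $x$. Define
$$\Psi_t=\max_\theta\Big\{\theta-\sum_iF(\tilde L_{t-1,i}-\theta,\,v_t)\Big\}+F(0,v_t).$$
By the first-order condition, the maximum is attained at $\theta_t$.

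The tangent inequality $F(x,v)\ge F(0,v)-x$, together with $F\ge0$, gives $\Psi_{T+1}\le\tilde L_{T,1}$. For $x\ge0$ we have $F(x,v)\le e^{-x^2/v}F(0,v)$. Taking $\theta=-\sqrt{v_1\log N}$ therefore gives $\Psi_1\ge-1-\log N$.

With $z=x_+/\sqrt v$,
$$\partial_x^2F=\frac{2ze^{-z^2}}{\sqrt v},\qquad\partial_vF=\frac1{\sqrt v}\int_z^\infty s^2e^{-s^2}ds .$$
Both are at most $2(1+z)e^{-z^2}/\sqrt v$.

Suppose that $v\ge1$ and $0\le x\le2v$. At any point of $[x-1,x+1]\times[v,v+1]$, the corresponding value $z'$ satisfies
$$z'\le z+1,\qquad z'^2\ge\frac{x^2-2x}{v+1}\ge z^2-8.$$
For $|d|\le1$, Taylor's theorem therefore gives, with $K=6e^8$,
$$F(x+d,v+1)\le F(x,v)-d\,e^{-z^2}+\frac{K(1+z)e^{-z^2}}{\sqrt v}. \tag{10}$$

Fix $t$, and put $x_i=\tilde L_{t-1,i}-\theta_t>0$ and $d_i=\tilde\ell_{t,i}-\tilde\ell_{t,1}$. Some weight is at least $1/N$, and cumulative losses differ by at most $t$. Hence $x_i\le\sqrt{v_t\log N}+t\le2v_t$ for all $i$.

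Bound $\Psi_{t+1}$ from below by choosing $\theta=\theta_t+\tilde\ell_{t,1}$, and apply (10) to each $i\ge2$. For $i=1$ we have $d_1=0$. Since $\partial_vF$ is nonincreasing in $x$,
$$F(x_1,v_t+1)-F(x_1,v_t)\le F(0,v_t+1)-F(0,v_t).$$
Together these estimates give
$$\Psi_{t+1}-\Psi_t\ge p_t\cdot\tilde\ell_t-\frac K{\sqrt t}\sum_{i\ge2}p_{t,i}(1+z_{t,i}).$$
Summing over $t$ completes the proof. ∎

### 4.3 Upper bounds for Multiplicative Weights

**Proof of Lemma 7.** (a) Let $f_s(i)=\Delta_i/2+c_{s,i}$, and let $j_t$ minimize $\sum_{s\le t}f_s$. We use the be-the-leader argument (Kalai and Vempala, 2005). For each $t$,
$$f_t(j_t)\le\min_i\sum_{s\le t}f_s(i)-\min_i\sum_{s<t}f_s(i).$$
Summing gives $\sum_tf_t(j_t)\le\sum_tf_t(1)$, and hence $\sum_t\Delta_{j_t}\le4C$.

Under the stated conditions, the definition of $j_t$ yields
$$\tilde L_{t,i}-\tilde L_{t,j_t}\ge t\Big(\frac{\Delta_i-\Delta_{j_t}}2+\xi_{t,i}-\xi_{t,j_t}\Big)\ge\frac{t\Delta_i}4 .$$
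Since $\eta_{t+1}\ge\eta_t/\sqrt2$, we conclude that $w_{t+1,i}\le e^{-\eta_{t+1}t\Delta_i/4}\le\omega_{t,i}$.

(b) This is a late-phase estimate of the kind used by Mourtada and Gaïffas (2019). Put $a=\sqrt{\log N}$ and substitute $z=\Delta_i\sqrt t/6$. The summands are decreasing, so their sum is at most
$$\frac{\Delta_i}N+\frac{72}{\Delta_i}\int_a^\infty ze^{-az}\,dz=\frac{\Delta_i}N+\frac{72}{N\Delta_i}\Big(1+\frac1{\log N}\Big)\le\frac{180}{N\Delta_i}.\qquad∎$$

**Proof of Theorem 9.** Let $\delta_i=\max\{\Delta_i,\Delta\}$, and define
$$\rho^+(x)=\sum_{i\ge2}e^{-x\delta_i^2},\qquad\Gamma^+=\sum_{i\ge2}\frac1{i\delta_i}\le\Gamma_m+\frac{\log m}\Delta,$$
$$r_t=\max_l\,|\xi_{t,l}|\,\mathbf 1\{|\xi_{t,l}|>\delta_l/16\}.$$
If $\Delta_i>\max\{4\Delta_{j_t},16r_t\}$, then $\delta_{j_t}\le\delta_i=\Delta_i$, so the conditions of Lemma 7(a) hold. Consequently
$$g(w_{t+1})\le4\Delta_{j_t}+16r_t+\sum_{i>m}\Delta_i\min\{w_{t+1,i},\omega_{t,i}\}. \tag{11}$$
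The first term sums to at most $16C$.

For the second term, $V=t\xi_{t,l}^2$ satisfies $\Pr(V>v)\le2e^{-2v}$, and so $\mathbb E[e^V\mathbf 1\{V>v\}]\le4e^{-v}$. Apply Lemma 1 with $u_l=\sqrt t\,|\xi_{t,l}|$. Take $q$ to be the point mass on an index attaining $r_t$, or $q=0$ if $r_t=0$. As $\delta_1=\delta_2$, we get
$$\mathbb Er_t\le t^{-1/2}\,\psi\big(8\rho^+(t/256)\big).$$

In the last term of (11), the experts with $\Delta_i>6\eta_t$ contribute at most $180\,\Gamma_m$ over all rounds, by Lemma 7(b) and (1). The other experts satisfy $\omega_{t,i}\le e^{-t\Delta_i^2/36}$. By Lemma 1 with $u_i=\Delta_i\sqrt{t/72}$, they contribute at most $\sqrt{72/t}\;\psi(\rho^+(t/72))$ to (11).

Lemma 2, applied to $(0,\delta_2,\dots,\delta_N)$ with index $1$, bounds both sums involving $\rho^+$ by $O(\Gamma^+)$. The first round costs at most $\Gamma_m$ by (1). ∎

### 4.4 Lower bound for every gap vector

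The proof compares instances that differ by swapping two experts. This device is also used for best-arm identification (Simchowitz et al., 2017).

**Proof of Theorem 6.** It suffices to prove the bounds $\Omega(C)$ and $\Omega(\Gamma)$ separately.

*The corruption term.* Let the losses be deterministic and equal to the gaps, and exchange the two best experts with probability $1/2$. In the first $\lfloor C/\Delta_2\rfloor$ rounds, the adversary reports loss $\Delta_2$ for both. The first $\min\{T,\lfloor C/\Delta_2\rfloor+1\}\ge C/\Delta_2$ decisions are then independent of the exchange. Each costs at least $\Delta_2/2$ in expectation, for a total of at least $C/2$.

*The stochastic term: a single round.* Use no corruption. Draw a uniform permutation $\pi$, and give expert $\pi(a)$ independent Bernoulli$(1/4+\Delta_a)$ losses. Let $P_t(a)=\mathbb E\,p_{t,\pi(a)}$ and $r_t=\sum_aP_t(a)\Delta_a$, where the expectation includes $\pi$. We must show that $\sum_{t\le T}r_t=\Omega(\Gamma)$.

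Fix $k\ge2$ and $a,b\le k$. Let $\pi'$ be $\pi$ with its values at $a$ and $b$ exchanged. All means lie in $[1/4,3/4]$. So the likelihood ratio of the first $t-1$ observations under $\pi$ and $\pi'$ has second moment, under $\pi'$, at most
$$\big(1+\tfrac{16}3\Delta_k^2\big)^{2(t-1)}\le e^{12(t-1)\Delta_k^2}.$$
Since $\pi(a)=\pi'(b)$ and the weights lie in $[0,1]$, Cauchy–Schwarz gives
$$\mathbb E_\pi\,p_{t,\pi(a)}\le e^{6(t-1)\Delta_k^2}\big(\mathbb E_{\pi'}\,p_{t,\pi'(b)}\big)^{1/2}.$$
Averaging over $\pi$ yields $P_t(a)\le e^{6(t-1)\Delta_k^2}\sqrt{P_t(b)}$.

Choose $b\le k$ with $P_t(b)\le1/k$. If $t-1\le\log(k)/(24\Delta_k^2)$, then $P_t(a)\le k^{-1/4}$ for all $a\le k$. The ranks $a<k^{1/8}$ then carry total weight at most $k^{-1/8}\le12/13$. Hence
$$13\,r_t\ge\Delta_{\lceil k^{1/8}\rceil}\qquad\text{whenever }t-1\le\frac{\log k}{24\Delta_k^2}. \tag{12}$$

*The stochastic term: summing over scales.* For $0<x\le\log N$, put $D(x)=\Delta_{\lceil e^x\rceil}$. Then
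$$I:=\int_0^{\log N}\frac{dx}{D(x)}=\sum_{i\ge2}\frac{\log(i/(i-1))}{\Delta_i}\ge\Gamma .$$
Let $G=\{x:D(x)\le16D(x/8)\}$. The complement of $G$ contributes at most $\frac1{16}\int_0^{\log N}dx/D(x/8)\le I/2$ to $I$. Therefore $\int_Gdx/D(x)\ge\Gamma/2$.

For $\epsilon>0$, define
$$\tau(\epsilon)=\big|\{t\le T:13r_t\ge\epsilon\}\big|,\qquad G_\epsilon=\{x\in G:16\epsilon\le D(x)\le32\epsilon\}.$$
If $x\in G_\epsilon$, then $D(x/8)\ge\epsilon$. By (12) with $k=\lceil e^x\rceil$ and the assumption on $T$,
$$\tau(\epsilon)\ge\frac x{24D(x)^2}\ge\frac{\gamma x}{\epsilon^2},\qquad \gamma=\frac1{24\cdot1024}.$$
The Lebesgue measure $|G_\epsilon|$ of a nonempty $G_\epsilon$ is at most its supremum, so $\tau(\epsilon)\ge\gamma|G_\epsilon|/\epsilon^2$. By Fubini's theorem,
$$13\sum_{t\le T}r_t=\int_0^\infty\tau(\epsilon)\,d\epsilon\ge\gamma\int_G\int_{D(x)/32}^{D(x)/16}\frac{d\epsilon}{\epsilon^2}\,dx=16\gamma\int_G\frac{dx}{D(x)}\ge8\gamma\,\Gamma .$$
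Some permutation has expected pseudo regret at least the average $\sum_{t\le T}r_t$. ∎

### 4.5 Lower bound for Multiplicative Weights

**Proof of Theorem 10.** Let $t_1=\log(N)/(1024\Delta^2)$, and note that $t_1\ge4\log N$. Fix an integer $t\in[\log N,t_1]$ and write $\eta=\eta_{t+1}$. Then $\eta\le1$ and $\frac12\log N\le t\eta^2\le\log N$.

In round $t+1$, the ratio of the total suboptimal weight to the total optimal weight is $e^{-\eta t\Delta}W$, where
$$W=\frac1m\sum_{i>m}e^{-\eta(\tilde L_{t,i}-t/2)} .$$
For $|x|\le1$ we have $e^{x^2/4}\le\cosh x\le e^{x^2/2}$. By independence,
$$\mathbb EW=\cosh^t(\eta/2)\ge N^{1/32},\qquad\operatorname{Var}W\le\frac{\cosh^t(\eta)}m\le\frac2{\sqrt N}\le\frac18 .$$
Chebyshev's inequality shows that $W\ge\frac12N^{1/32}$ with probability at least $1/2$.

Also, $t\le t_1$ implies $e^{-\eta t\Delta}\ge N^{-1/32}$. So with probability at least $1/2$, the suboptimal experts carry weight at least $1/3$. This gives $\mathbb E\,g(w_{t+1})\ge\Delta/6$. There are at least $t_1/2$ such values of $t$, all smaller than $T$. Hence $\mathbb E\overline R_T\ge\Delta t_1/12=\Omega(\log(N)/\Delta)$. ∎

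## References

- I. Amir, I. Attias, T. Koren, R. Livni, Y. Mansour. Prediction with corrupted expert advice. NeurIPS, 2020. arXiv:2002.10286.
- S. Banerjee, A. Bhatt, C. L. Yu. The SMART approach to instance-optimal online learning. 2024. arXiv:2402.17720.
- O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.
- K. Chaudhuri, Y. Freund, D. Hsu. A parameter-free hedging algorithm. NeurIPS, 2009.
- S. de Rooij, T. van Erven, P. Grünwald, W. Koolen. Follow the leader if you can, hedge if you must. JMLR, 2014.
- Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. JCSS, 1997.
- A. Gupta, T. Koren, K. Talwar. Better algorithms for stochastic bandits with adversarial corruptions. COLT, 2019.
- S. Ito. On optimal robustness to adversarial corruption in online decision problems. NeurIPS, 2021. arXiv:2109.10963.
- A. Kalai, S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.
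- W. Koolen, P. Grünwald, T. van Erven. Combining adversarial guarantees and stochastic fast rates in online learning. NeurIPS, 2016.
- O. Lepski. On a problem of adaptive estimation in Gaussian white noise. Theory of Probability and Its Applications, 1991.
- N. Littlestone, M. Warmuth. The weighted majority algorithm. Information and Computation, 1994.
- J. Mourtada, S. Gaïffas. On the optimality of the Hedge algorithm in the stochastic regime. JMLR, 2019. arXiv:1809.01382.
- J. Negrea, B. Bilodeau, N. Campolongo, F. Orabona, D. Roy. Minimax optimal quantile and semi-adversarial regret via root-logarithmic regularizers. NeurIPS, 2021. arXiv:2110.14804.
- Y. Shibukawa, S. Ito. Prediction with expert advice under heavy-tailed losses. 2026. arXiv:2610.14904.
- J. Sima, N. Papagiannis, C. Wu, W. Szpankowski. Tight bounds for online learning with adversarially corrupted experts and the limits of adaptive-rates EWA. COLT, 2026.
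- M. Simchowitz, K. Jamieson, B. Recht. The simulator: understanding adaptive sampling in the moderate-confidence regime. COLT, 2017.
- C.-Y. Wei, H. Luo. More adaptive algorithms for adversarial bandits. COLT, 2018.
- J. Zimmert, Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. JMLR, 2021.
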